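\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ax}{Property}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the Scope of Centric Consistency: Norms, Quadratic Forms and One Exception on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the centric consistency of $k$-means extends to other center-based clustering objectives. K{\l}opotek and K{\l}opotek showed that an optimal $k$-means partition stays optimal when one cluster is shrunk towards its center, and they proposed this property as a clustering axiom. We prove that in dimension at least two a translation-invariant loss has the property if and only if it is a norm (possibly asymmetric) or a positive definite quadratic form. On the line there is exactly one further family, the concave powers. The loss is only assumed to be continuous and to grow with distance. For every other such loss there are counterexamples for each $k\ge2$, even if the point towards which clusters are shrunk is chosen by an arbitrary locally bounded rule. Without translation invariance, we show that consistency under shrinking towards the gravity center characterizes the Bregman divergences.
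\end{abstract}

\section{Introduction}

A clustering method is expected to keep its answer when the clusters it has found become more pronounced. Kleinberg \cite{Kleinberg} formalized this expectation as the consistency axiom. He showed that it is incompatible with scale-invariance and richness taken together, and that $k$-means violates it. K{\l}opotek and K{\l}opotek \cite{KK17} proposed a substitute, \emph{centric consistency}, in which a cluster is shrunk homothetically towards its center. Their central theorem says that this operation preserves global optima of $k$-means.

An axiom is meant to describe a class of methods. So we ask which other losses may replace the squared distance in that theorem.

\begin{definition}
A \emph{loss} is a continuous function $L:\R^m\times\R^m\to[0,\infty)$ such that
\begin{itemize}
\item[(L1)] $L(x,x)=0$, and $t\mapsto L(x,x+tv)$ is strictly increasing on $[0,\infty)$ for $v\neq0$;
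\item[(L2)] for each compact set $K$ there is an $R$ such that $L(x,c)>L(x,y)$ whenever $x,y\in K$ and $\|c\|\ge R$.
\end{itemize}
It is \emph{translation-invariant} if $L(x,c)=\varphi(x-c)$. It is \emph{smooth} if $\nabla_xL$ exists, is continuous, and satisfies $\langle\nabla_xL(x,c),x-c\rangle>0$ for $x\ne c$.
\end{definition}

For example, $h(\|x-c\|)$ is a loss for every continuous, strictly increasing $h$ with $h(0)=0$, bounded or not. A \emph{gauge} is a convex, positively homogeneous function $N$ with $N(x)>0$ for $x\ne0$, that is, a possibly asymmetric norm. A \emph{Bregman divergence} is a function $F(x)-F(c)-\langle\nabla F(c),x-c\rangle$, where $F$ is strictly convex and continuously differentiable.

Data sets and clusters are finite lists of points with positive weights, written $T=\sum_iw_i\delta_{x_i}$. We put
$$L(T,c)=\sum_iw_iL(x_i,c),\qquad Q(T)=\min_cL(T,c).$$
The minimizers are the \emph{centers} of $T$, and $M(T)$ is the set of them. The cost of a partition is the sum of $Q$ over its clusters. The least cost of a partition of $X=\sum_iw_i\delta_{x_i}$ into $k$ nonempty clusters is
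\begin{equation}\label{eq:opt}
\OPT(X)=\min_{c_1,\dots,c_k}\sum_iw_i\min_jL(x_i,c_j).
\end{equation}
We call a $k$-partition \emph{strict} if the data points are distinct and it is the only optimal $k$-partition. By $T[a,\lambda]$ we denote the image of $T$ under the map $x\mapsto a+\lambda(x-a)$.

\begin{ax}\label{ax:full}
A loss is \emph{centric-consistent} if, for all $k$ and all data, every optimal $k$-partition remains optimal when one of its clusters $T$ is replaced by $T[\mu,\lambda]$, where $\mu\in M(T)$ and $0<\lambda\le1$.
\end{ax}

In \cite{KK17} the fixed point of the shrinking is both the minimizer of the cost and the gravity center. For other losses these points differ. To make the negative results independent of this choice, we prove them for a weaker property. A \emph{centering rule} assigns a point $\rho(T)$ to each finite nonempty set $T\subset\R^m$ and is bounded on the subsets of each bounded set. The gravity center, a medoid, and any selection from $M(T)$ are examples.

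\begin{ax}\label{ax:weak}
Fix $k\ge2$ and a centering rule $\rho$. A loss is \emph{weakly centric-consistent} for $k$ and $\rho$ if, for data with unit weights, every strict $k$-partition remains optimal when one of its clusters $T$ is replaced by $T[\rho(T),\lambda]$, where $0<\lambda\le1$.
\end{ax}

Four points show that this can fail. Take $L(x,c)=(x-c)^4$ on the line and $k=2$. The partition $\{-4,4\},\{12,27\}$ costs $6840.125$. The partition $\{-4,4,12\},\{27\}$ costs $8192$. Every other one joins $27$ with $4$ or $-4$ and costs at least $23^4/8>34000$. Now shrink the first cluster to $\{-2,2\}$. The old partition costs $6360.125$, whereas $\{-2,2,12\},\{27\}$ costs at most $4883$ (use the center $5$). So the shrunk cluster captures the point $12$, although the gap between them has grown.

We obtain the following results.
\begin{itemize}
\item We show in Section \ref{sec:positive} that gauges, Bregman divergences and, on the line, concave powers of gauges are centric-consistent.
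\item We show in Section \ref{sec:center} that no centering rule does better than shrinking towards a minimizer of the cost.
\item We show in Section \ref{sec:smooth} that only Bregman divergences allow shrinking towards the gravity center, and that among smooth losses only they allow any centering rule (Theorem \ref{thm:bregman}).
\item We show in Section \ref{sec:scale} that a weakly centric-consistent, translation-invariant loss is a power of a gauge. So Kleinberg's scale-invariance is a consequence of the axiom.
\item In Section \ref{sec:concave} we reach the main result (Theorem \ref{thm:main}). A translation-invariant loss has Property \ref{ax:full}, or Property \ref{ax:weak} for some rule, exactly when it is a gauge, a positive definite quadratic form, or, for $m=1$ only, the $p$-th power of a gauge with $0<p<1$.
\end{itemize}
Section \ref{sec:prev} reviews earlier work, and Section \ref{sec:concl} lists what remains open.

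\section{Previous work}\label{sec:prev}

Ackerman, Ben-David and Loker \cite{ABL} use properties of Kleinberg's kind to tell clustering methods apart, and Zadeh and Ben-David \cite{ZB} characterize single linkage by such properties. Centric consistency was introduced and proved for $k$-means in \cite{KK17}. It was extended to a bisecting variant of $k$-means in \cite{KK22}, which also gives an analogue for well-separated single-linkage clusters. K{\l}opotek \cite{K22} extended it to the shrinking of a part of a $k$-means cluster and asked for similar transformations for other algorithms. These are all sufficiency results. We know of no earlier description of the losses that satisfy the axiom.

Several of our ingredients are known. The argument for gauges in Theorem \ref{thm:easy} is the folklore reason why a geometric median stays in place when data points move towards it. The argument for Bregman divergences, whose use in clustering is due to Banerjee et al.\ \cite{BMDG}, adapts the comparison of $\lambda=0$ with $\lambda=1$ made in \cite{KK17}. Voronoi cells of a gauge are well known to be star-shaped (see \cite{CD}). The proof of Theorem \ref{thm:level} establishes a converse.

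The literature on scoring functions treats a single cluster. Savage \cite{Savage} and Banerjee, Guo and Wang \cite{BGW} showed that the losses minimized by the mean are the Bregman divergences. What is new in Theorem \ref{thm:bregman} is that stability of the partition forces the center to be the mean. Osband's principle \cite{Osband,FZ16} says that, under regularity assumptions, losses with the same minimizers have linearly related gradients. Fissler and Ziegel \cite{FZ19} study scoring functions that respect translations or scaling. Theorem \ref{thm:osband} is a version of Osband's principle. We prove it in full, since our losses need not be differentiable and their minimizers may jump.

\section{Losses fitting the centric consistency axiom}\label{sec:positive}

Let $T$ be a cluster of an optimal partition of $X$, let $\mu\in M(T)$ and $T'=T[\mu,\lambda]$, and let $X'$ be the transformed data. On $X'$ the old partition costs at most $\OPT(X)-L(T,\mu)+L(T',\mu)$. So Property \ref{ax:full} follows once we show
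\begin{equation}\label{eq:goal}
\OPT(X)-L(T,\mu)\le\OPT(X')-L(T',\mu).
\end{equation}
Call a loss \emph{projective} if $L(x,c)\le L(x,y)+L(y,c)$ always holds, with equality for $y$ on the segment from $x$ to $c$. Every gauge gives a projective loss.

\begin{theorem}\label{thm:easy}
Projective losses and Bregman divergences are centric-consistent.
\end{theorem}
\begin{proof}
Let $c_1,\dots,c_k$ be optimal for $X'$ and put $f(x)=\min_jL(x,c_j)-L(x,\mu)$. Write $x_i'$ for the image of the point $x_i$ of $T$. Using the same centers for $X$, we get (\ref{eq:goal}) if $\sum w_if(x_i)\le\sum w_if(x_i')$.

For a projective loss, $L(x_i,c_j)\le L(x_i,x_i')+L(x_i',c_j)$ and $L(x_i,\mu)=L(x_i,x_i')+L(x_i',\mu)$. Hence $f(x_i)\le f(x_i')$.

For a Bregman divergence, $\mu$ is the gravity center of $T$, and $f$ is a minimum of affine functions, hence concave. So $f(x_i')\ge\lambda f(x_i)+(1-\lambda)f(\mu)$, and Jensen's inequality gives $\sum w_if(\mu)\ge\sum w_if(x_i)$.
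\end{proof}

For the next family the competing centers have to move together with the data.

\begin{theorem}\label{thm:line}
If $m=1$, $N$ is a gauge and $0<p<1$, then the loss $\varphi=N^p$ is centric-consistent.
\end{theorem}
\begin{proof}
Let $\mu=0$. If $\OPT(X)=0$, nothing moves. Otherwise the centers of the optimal clusters are distinct, since a repeated center could be moved onto a point of positive loss.

For $c<c'$ the function $\varphi(x-c)-\varphi(x-c')$ is negative for $x\le c$, positive for $x\ge c'$, and strictly increasing in between. So nearest-center regions are intervals that share at most endpoints. In particular, if $[l,r]=\conv(T\cup\{0\})$, every point $z$ of another cluster satisfies $z\le l$ or $z\ge r$.

For any cluster $C$, the function $L(C,\cdot)$ is concave between consecutive points of $C$ and grows outside their convex hull. So $X'$ has an optimal set of centers located at data points. Assign every point of $X'$ to a nearest one, breaking ties to the left. By optimality, each of these centers $c$ is a center of its cluster $C$. Write $C=A'+Y$, where $A'$ is the image of a part $A$ of $T$ and $Y$ comes from the other clusters. It suffices to find $\tilde c$ with
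\begin{equation}\label{eq:cluster}
L(A+Y,\tilde c)-L(A,0)\le L(A'+Y,c)-L(A',0),
\end{equation}
because the sum of these inequalities gives (\ref{eq:goal}).

Suppose first that $c\le l$ or $c\ge r$, and take $\tilde c=c$. We claim that for $x\in A$ the function $t\mapsto\varphi(tx-c)-\varphi(tx)$ is nonincreasing on $[0,1]$. If $xc>0$, then $|x|\le|c|$, so $\varphi(tx-c)$ decreases and $\varphi(tx)$ increases. If $xc\le0$, the function is a positive multiple of $(t|x|+|c|)^p-(t|x|)^p$, which is nonincreasing by concavity. This proves (\ref{eq:cluster}).

Otherwise $c=\lambda y$ for a point $y$ of $T$, and we take $\tilde c=y$. The case $y=0$ is trivial, so by reflection assume $y>0$. Put
$$\Delta=L(A,y)-L(A,0),\qquad B(t)=t^p\Delta+L(Y,ty).$$
Then (\ref{eq:cluster}) reads $B(1)\le B(\lambda)$.

Let $\Delta\ge0$. As $Y$ has no point in $(0,y)$, the function $B$ is concave on $[0,1]$. Since $c$ is a center of $C$, we have $B(\lambda)\le B(0)$. Concavity gives $B(1)\le B(\lambda)$.

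Let $\Delta<0$. If $Y$ had a point $z\le l$, the region of $c$ would contain $[z,\lambda y]$. Then all points of $T$ outside $A$ would exceed $y$ and would prefer $y$ to $0$. This would give $\Delta\ge L(T,y)-L(T,0)\ge0$. So all points of $Y$ are at least $y$, and $B$ is decreasing on $[0,1]$.
\end{proof}

\section{Towards which point can a cluster be shrunk?}\label{sec:center}

We turn to necessity. Four elementary facts will be used repeatedly.

\begin{itemize}
\item[(F1)] By (L2), the centers of all clusters within a compact set form a bounded set. Hence $Q$ is continuous in positions and weights, and a limit of centers of converging clusters is a center of the limit. The same holds for weakly converging measures with a common compact support and a nonzero limit.

\item[(F2)] As $\eps\downarrow0$,
$$Q(A+\eps U)=Q(A)+\eps\min_{c\in M(A)}L(U,c)+o(\eps).$$
The upper bound is immediate. For the lower bound, evaluate at a center of $A+\eps U$ and use (F1). In particular, $Q(U+W\delta_b)\to L(U,b)$ as $W\to\infty$.

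\item[(F3)] Let $\Gamma$ be a strict $k$-partition. Every partition into fewer clusters costs more, because it is improved by splitting off a point that is not at its center. So if $c_1,\dots,c_k$ attain (\ref{eq:opt}), every nearest-center assignment yields $\Gamma$, and therefore each point has exactly one nearest center. Also, after sufficiently light points are added, only extensions of $\Gamma$ can be optimal.

\item[(F4)] Call $b$ \emph{remote} from $X$ if $L(x,b)>L(x,c)$ for all points $x$ of $X$ and all centers $c$ of parts of $X$. Every $b$ of large norm is remote. If $\Gamma$ is a strict partition of $X$ (possibly into one cluster) and $b$ is remote, then $\Gamma$ with the additional cluster $W\delta_b$ is strict for large $W$. Indeed, if a nonempty part $U$ of $X$ joins $b$, it costs $L(U,b)$ in the limit, which is more than it would add to any other cluster.
\end{itemize}

First we pass from Property \ref{ax:weak} to two clusters with arbitrary weights.

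\begin{theorem}\label{thm:weights}
Assume Property \ref{ax:weak}. For each weighted set $T$ of distinct points there is a point $a(T)$ such that, whenever $\{T,Z\}$ is a strict $2$-partition and $0\le\lambda\le1$, the $2$-partition $\{T[a(T),\lambda],Z\}$ is optimal. If $\rho$ is the gravity center, then $a(T)$ is the gravity center of $T$.
\end{theorem}
\begin{proof}
Form $T_n$ by replacing each point of weight $w$ with $\lceil nw\rceil$ distinct points of weight one within distance $1/n$ of it. Pass to a subsequence along which $\rho(T_n)$ converges, and call the limit $a(T)$.

Given $Z$, apply (F4) $k-2$ times to extend $\{T,Z\}$ to a strict $k$-partition $\Gamma$ of a data set $X$. Replace the remaining points of $X$ in the same way, obtaining $X_n$ and $\Gamma_n$.

We claim that $\Gamma_n$ is strict for large $n$. Otherwise there are optimal partitions $\Gamma_n'\ne\Gamma_n$ whose centers converge along a subsequence. Dividing costs by $n$, we see that the limit centers attain (\ref{eq:opt}) for $X$. By (F3), each point of $X$ has one nearest limit center, and this assignment yields $\Gamma$. Since $\Gamma_n'$ assigns points to nearest centers, $\Gamma_n'=\Gamma_n$ eventually. This contradiction proves the claim.

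So $\Gamma_n$ stays optimal when $T_n$ is shrunk. Compare it with the partition induced by any other $2$-partition of $T+Z$, keeping the $k-2$ added clusters. Divide by $n$ and pass to the limit. This proves the theorem for $\lambda>0$, and $\lambda=0$ follows by continuity.
\end{proof}

A light, distant point can detect any movement of a center. This lets us eliminate the centering rule.

\begin{theorem}\label{thm:center}
Assume Property \ref{ax:weak}. Let $\mu\in M(T)$ and $0\le\lambda\le1$.
\begin{itemize}
\item[(i)] If $M(T)=\{\mu\}$, then $a(T)=\mu$.
\item[(ii)] The point $\mu$ is a center of $T[\mu,\lambda]$.
\item[(iii)] If $\{T,Z\}$ is strict, then $\{T[\mu,\lambda],Z\}$ is optimal.
\end{itemize}
\end{theorem}
\begin{proof}
First let $M(T)=\{\mu\}$. Suppose that $T'=T[a(T),\lambda]$ has a center $\nu\ne\mu$. Take $z=\nu+r(\nu-\mu)$, with $r>0$ so large that the whole ray from $z$ in direction $\nu-\mu$ is remote from $T$. By (L1), $L(z,\nu)<L(z,\mu)$. By (L2) and continuity, this ray contains a point $b$ with
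$$L(z,\nu)<L(z,b)<L(z,\mu).$$
By (F4), fix $W$ so that $\{T,W\delta_b\}$ is strict, and add $z$ with a small weight $\eps$. By (F2), it adds $\eps L(z,b)+o(\eps)$ to the cost if it joins $b$, and $\eps L(z,\mu)+o(\eps)$ if it joins $T$. So $\{T,\eps\delta_z+W\delta_b\}$ is strict. After the shrinking, $z$ can join $T'$ for at most $\eps L(z,\nu)$. This contradicts Theorem \ref{thm:weights}.

Thus $M(T[a(T),\lambda])=\{\mu\}$ for all $\lambda$. Taking $\lambda=0$ gives (i), and (ii) and (iii) follow in this case.

In general, $\mu$ is the only center of $T+\eps\delta_\mu$. If $\{T,Z\}$ is strict, then (F3) gives $L(z,c)<L(z,\mu)$ for all points $z$ of $Z$ and all $c\in M(Z)$. So $\mu$ is neither a point nor a center of $Z$, and by (F2) the partition $\{T+\eps\delta_\mu,Z\}$ is strict for small $\eps$. (Here and below, weight added at an existing point is merged with it.) Apply the first case and let $\eps\to0$.
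\end{proof}

\section{Centric consistency versus smoothness}\label{sec:smooth}

If the loss is flat at the center, a cluster of diameter $\eps$ costs $o(\eps)$. The price of dragging its center away, however, depends on its gravity center at order $\eps$. We use this difference to construct a counterexample.

\begin{theorem}\label{thm:flat}
Assume Property \ref{ax:weak}. Let $L$ be smooth, or let $L(x,c)=N(x-c)^p$ with a gauge $N$ and $p>1$. Then the only center of each cluster is its gravity center.
\end{theorem}
\begin{proof}
Suppose not. After normalizing the weights and shifting the origin, some cluster $T$ has total weight $1$, a center at $0$, and gravity center $g\ne0$. Put $z=-g$ and $T_\eps=T[0,\eps]$. By Theorem \ref{thm:center}(ii), $0\in M(T_\eps)$. Also $Q(T_\eps)=o(\eps)$; in the smooth case this holds because $\nabla_xL(0,0)=0$.

There are a ball $U$ around $z$ and a $\kappa>0$ such that, for small $\eps$,
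\begin{equation}\label{eq:drag}
L(T_\eps,c)\ge L(0,c)+2\kappa\eps\qquad(c\in U).
\end{equation}
In the smooth case, $L(T_\eps,c)=L(0,c)+\eps\langle\nabla_xL(0,c),g\rangle+o(\eps)$ locally uniformly, and the inner product is positive at $c=z$. For the convex function $\varphi=N^p$,
$$L(T_\eps,c)\ge\varphi(\eps g-c)\ge\varphi(-c)+\eps\,[\varphi(-c)-\varphi(-c-g)],$$
and the bracket equals $\varphi(g)>0$ at $c=z$.

By (F1), fix $w$ so large that all centers of $\delta_0+w\delta_z$ are interior to $U$, and put $J=Q(\delta_0+w\delta_z)>0$. The function $t\mapsto wL(z,z+tz)$ increases strictly from $0$ and eventually exceeds $wL(z,0)\ge J$. So for small $\eps\ge0$ there is a point $b_\eps=(1+t_\eps)z$, with $t_\eps>0$ continuous in $\eps$, such that
$$wL(z,b_\eps)=J+\kappa\eps.$$
By (L1), $L(0,b_0)>L(0,z)\ge J$.

Consider the $2$-partitions of $T_\eps+w\delta_z+W\delta_{b_\eps}$ and the limits of their costs as $W\to\infty$.
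\begin{itemize}
\item If the cluster of $b_\eps$ is $\{z,b_\eps\}$, the limit is $J+\kappa\eps+o(\eps)$.
\item If it is $\{b_\eps\}$, the cost is $Q(T_\eps+w\delta_z)$. For small $\eps$ the centers of this cluster lie in $U$, so by (\ref{eq:drag}) the cost is at least $J+2\kappa\eps$.
\item Otherwise it contains a part of $T_\eps$ of weight $\theta>0$. Let $\eps\to0$. If it also contains $z$, the limit tends to $\theta L(0,b_0)+J$. If not, the limit tends to
$$\theta L(0,b_0)+Q((1-\theta)\delta_0+w\delta_z)\ge\theta L(0,b_0)+(1-\theta)J.$$
Both values exceed $J$.
\end{itemize}
So the first partition is strict if we fix a small $\eps$ and then take $W$ large. Now collapse $T_\eps$ to $0$. The cost of the first partition tends to $J+\kappa\eps$ as $W\to\infty$, whereas the second costs $J$. This contradicts Theorem \ref{thm:center}(iii).
\end{proof}

Hence we obtain our first classification.

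\begin{theorem}\label{thm:bregman}
For any loss $L$ and any $k\ge2$, the following are equivalent.
\begin{itemize}
\item[(a)] $L$ is weakly centric-consistent for $k$ and the gravity center.
\item[(b)] $L$ is smooth and weakly centric-consistent for $k$ and some centering rule.
\item[(c)] $L$ is a Bregman divergence.
\end{itemize}
The translation-invariant losses among these are the positive definite quadratic forms.
\end{theorem}
\begin{proof}
Bregman divergences are smooth, so (c) implies (a) and (b) by Theorem \ref{thm:easy}. Under (b), every center is the gravity center by Theorem \ref{thm:flat}. The same holds under (a): if $\mu\in M(T)$, then Theorems \ref{thm:weights} and \ref{thm:center}(i) show that $\mu$ is the gravity center of $T+\delta_\mu$, and hence of $T$.

The remaining step is the classical one \cite{Savage,BGW}. We give an argument that needs only continuity. Let $A$ have total weight $1$ and gravity center $g$. By (F2), both $Q(A+t\delta_c)$ and $Q(\delta_g+t\delta_c)$ have the right derivative $L(c,(g+tc)/(1+t))$ in $t$. So their difference is constant. Comparing $t=0$ with $t\to\infty$ gives
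$$L(A,c)-L(g,c)=Q(A)\quad\text{for all }c.$$
Put $F=L(\cdot,0)$. Then $L(\cdot,c)-F$ commutes with averaging, so it is affine. Therefore $L(x,c)=F(x)-F(c)-\langle s(c),x-c\rangle$ with a continuous $s$. As $L>0$ off the diagonal, $F$ is strictly convex. Moreover,
$$0\le L(x,c)\le L(x,c)+L(c,x)=\langle s(x)-s(c),x-c\rangle=o(\|x-c\|),$$
so $s=\nabla F$. This proves (c).

If $L(x,c)=\varphi(x-c)$, then $F=\varphi$ and $\nabla\varphi(x-c)=\nabla\varphi(x)-\nabla\varphi(c)$. So the continuous map $\nabla\varphi$ is linear.
\end{proof}

\section{Centric consistency implies scale-invariance}\label{sec:scale}

From now on $L(x,c)=\varphi(x-c)$. By (L1) and (L2), $\varphi$ is strictly increasing along rays from the origin, and each set $\{\varphi\le\varphi(v)\}$ is compact. Hence every ray attains every positive value of $\varphi$ exactly once.

\subsection{The shape of the level sets}

\begin{theorem}\label{thm:light}
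Assume Property \ref{ax:weak}. Let $\{\delta_0,Z\}$ be strict, let $\eta>0$, and let $b\in M(Z)$ satisfy $\varphi(b)>\varphi(b-y)$ for all $y\in M(Z)$. Put
$$D(x)=\min_{y\in M(Z)}\,[\varphi(x-y)+\eta\varphi(b-y)].$$
If $x$ differs from $0$, from $b$ and from the points of $Z$, and $\varphi(x)<D(x)$, then $\varphi(\lambda x)\le D(\lambda x)$ for $0<\lambda\le1$.
\end{theorem}
\begin{proof}
Let $T=\delta_0+\eps\delta_x$ and $Z'=Z+\eps\eta\delta_b$. By (F2), each extension of $\{\delta_0,Z\}$ to these data costs $Q(Z)+\eps\gamma+o(\eps)$ for some $\gamma$. For $\{T,Z'\}$ we have $\gamma=\varphi(x)$. If both $x$ and $b$ join $Z$, then $\gamma=D(x)$. If $b$ is a new point and joins $0$, then $\gamma$ equals $\eta\varphi(b)+\varphi(x)$ or $\eta\varphi(b)+\min_{y\in M(Z)}\varphi(x-y)$, and the latter is at least $D(x)$. So $\{T,Z'\}$ is strict for small $\eps$.

Shrink $T$ towards one of its centers. These tend to $0$ with $\eps$, so $x$ moves to a point $x_\eps\to\lambda x$. The shrunk cluster is a translate of $\delta_0+\eps\delta_{\lambda x}$, so the partition now costs $Q(Z)+\eps\varphi(\lambda x)+o(\eps)$. Moving $x_\eps$ to $Z'$ gives a cost of at most $Q(Z)+\eps D(x_\eps)$. Apply Theorem \ref{thm:center}(iii) and let $\eps\to0$.
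\end{proof}

\begin{theorem}\label{thm:level}
Assume Property \ref{ax:weak}. Then $\varphi=h\circ N$ for a gauge $N$ and a continuous, strictly increasing function $h$ with $h(0)=0$.
\end{theorem}
\begin{proof}
We first show that, for $s\ge0$,
\begin{equation}\label{eq:slide}
\varphi(u)\le\varphi(v)\quad\Longrightarrow\quad\varphi(u+sv)\le\varphi(v+sv).
\end{equation}
Suppose that $\varphi(u)<\varphi(v)$ and the conclusion fails. Take $b=v-u$, $Z=\delta_b$ and $x=(1+s)v$. Then $D=\varphi(\cdot-b)$ and $\varphi(x)<D(x)$, and in particular $x\ne b$. Theorem \ref{thm:light} with $\lambda=1/(1+s)$ gives $\varphi(v)\le\varphi(u)$, a contradiction. If $\varphi(u)=\varphi(v)>0$, replace $u$ by $tu$ and let $t\uparrow1$. The case $u=v=0$ is trivial.

For a positive value $t$ of $\varphi$, let $K_t=\{\varphi\le t\}$ and $H_t(\xi)=\max_{x\in K_t}\langle\xi,x\rangle$. Fix two such values $t'<t$. For almost every $\xi$ both support functions are differentiable, and then their gradients are the unique maximizers. The point $x=\nabla H_t(\xi)$ is not interior to $K_t$, so $\varphi(x)=t$. Let $v$ be the point of the segment $[0,x]$ with $\varphi(v)=t'$.

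By (\ref{eq:slide}), $K_{t'}+(x-v)\subset K_t$. So $\langle\xi,u\rangle\le\langle\xi,v\rangle$ for all $u\in K_{t'}$, that is, $v=\nabla H_{t'}(\xi)$. Since $v$ is a positive multiple of $x$,
$$\nabla\log H_{t'}(\xi)=\frac{v}{\langle\xi,v\rangle}=\frac{x}{\langle\xi,x\rangle}=\nabla\log H_t(\xi).$$
The function $\log(H_t/H_{t'})$ is locally Lipschitz, so it is constant on each component of $\R^m\setminus\{0\}$.

Let $m\ge2$, so that there is one component. Then $\conv K_t=r(t)K$ for a fixed convex body $K$. Let $N$ be the gauge of $K$. If $e$ is an extreme point of $K$, then $r(t)e$ lies in $K_t$ and is not interior to it, so $\varphi(r(t)e)=t$. Thus $h(r)=\varphi(re)$ is the inverse function of $r(t)$ and does not depend on $e$.

The inclusion $K_t\subset r(t)K$ gives $\varphi\ge h\circ N$. Conversely, by Minkowski's theorem each $x\ne0$ is a finite sum $\sum r_ie_i$, with extreme points $e_i$ and $r_i>0$, $\sum r_i=N(x)$. If $\varphi(u)\le h(r)=\varphi(re_i)$ with $r>0$, then (\ref{eq:slide}) gives $\varphi(u+r_ie_i)\le h(r+r_i)$. By induction, $\varphi(x)\le h(N(x))$.

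The case $m=1$ is contained in Theorem \ref{thm:power} below, whose proof uses the present theorem only for $m\ge2$.
\end{proof}

\subsection{The growth of the loss}

\begin{theorem}\label{thm:osband}
Let $\varphi$ and $\psi$ be translation-invariant losses such that each $\varphi$-center of each cluster is also a $\psi$-center. Then there is a matrix $A$ with
\begin{equation}\label{eq:osband}
\int\psi\,\nabla\sigma=A\int\varphi\,\nabla\sigma
\end{equation}
for all compactly supported Lipschitz functions $\sigma$.
\end{theorem}
\begin{proof}
The symbols $L,Q,M$ refer to $\varphi$. Let $P$ be the cone of nonnegative functions in $C_c^\infty(\R^m)$, regarded as measures. For $\sigma\in P$ the function $L(\sigma,c)=\int\varphi(y)\sigma(y+c)\,dy$ is infinitely differentiable in $c$, with gradient $\Phi(\sigma)=\int\varphi\nabla\sigma$ at $c=0$. Define $\Psi(\sigma)=\int\psi\nabla\sigma$ likewise. Approximating $\sigma$ by finite clusters and applying (F1) to both losses, we find that
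\begin{equation}\label{eq:transfer}
M(\sigma)=\{0\}\quad\Longrightarrow\quad\Psi(\sigma)=0.
\end{equation}

\emph{Step 1: $\Phi(P)=\R^m$.} Otherwise this convex cone lies in a half-space, so $\langle e,\Phi(\sigma)\rangle\ge0$ for some $e\ne0$ and all $\sigma\in P$. As $P$ is closed under translation, every $L(\sigma,\cdot)$ is then nondecreasing in direction $e$. Letting $\sigma\to\delta_0$, we find that $t\mapsto\varphi(-te)$ is nondecreasing on $\R$, which is false.

\emph{Step 2: there is a $\tau\in P$ such that $M(\tau)=\{0\}$ and $L(\tau,\cdot)$ has a positive definite Hessian at $0$.} By Step 1, choose $\sigma_1,\dots,\sigma_m\in P$ so that the map $E(c)=(L(\sigma_i,c))_{i\le m}$ has the identity as its derivative at $0$. On a small open ball $B$ around $0$ we have $\|E(c)-E(c')\|\ge\|c-c'\|/2$. Take $\sigma_0\in P$ close to $\delta_0$. By (F1), all centers of $\tau_t=\sigma_0+\sum t_i\sigma_i$ lie in $B$ when $t$ ranges over a small cube $(0,\eps)^m$.

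The function $V(t)=Q(\tau_t)$ is concave. By Alexandrov's theorem \cite{EG}, a concave function has a second-order expansion almost everywhere. So there are $t$ in the cube, $q\in\R^m$ and $C>0$ with
$$V(t+s)\ge V(t)+\langle q,s\rangle-C\|s\|^2$$
for all small $s$. On the other hand, $V(t+s)\le L(\tau_t,c)+\langle s,E(c)\rangle$. Take $s=\eta(q-E(c))$, with $\eta>0$ small and independent of $c\in B$. This gives
$$L(\tau_t,c)-V(t)\ge\tfrac{\eta}{2}\|E(c)-q\|^2\qquad(c\in B).$$
A center $c_0$ of $\tau_t$ therefore has $E(c_0)=q$, and the right side is at least $\frac\eta8\|c-c_0\|^2$. So a translate of $\tau_t$ serves as $\tau$.

\emph{Step 3.} Let $\sigma\in P$ and $\Phi(\sigma)=0$. For small $\eps\ge0$, the function $L(\tau+\eps\sigma,\cdot)$ is strictly convex on a fixed ball around $0$, has a critical point at $0$, and by (F1) has all its minimizers in that ball. So (\ref{eq:transfer}) gives $\Psi(\tau)+\eps\Psi(\sigma)=0$ for all these $\eps$, whence $\Psi(\sigma)=0$.

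Now let $\sigma\in C_c^\infty$ be any function with $\Phi(\sigma)=0$. Write $\sigma=\sigma'-\sigma''$ with $\sigma',\sigma''\in P$. By Step 1 we may add one element of $P$ to both so that $\Phi(\sigma')=\Phi(\sigma'')=0$. So again $\Psi(\sigma)=0$. Thus $\ker\Phi\subset\ker\Psi$, and $\Psi=A\Phi$ for some matrix $A$. Mollification extends this to Lipschitz functions $\sigma$.
\end{proof}

\begin{theorem}\label{thm:power}
Assume Property \ref{ax:weak}. Then $\varphi=N^p$ for a gauge $N$ and some $p>0$.
\end{theorem}
\begin{proof}
Fix $0<\lambda\le1$ and let $\psi(x)=\varphi(\lambda x)$. Theorem \ref{thm:center}(ii) says that each $\varphi$-center is a $\psi$-center, so (\ref{eq:osband}) holds. We claim that $\psi=\alpha\varphi$ for a number $\alpha$. For $m=1$ this is immediate: $\psi-A\varphi$ has distributional derivative zero and vanishes at $0$.

For $m\ge2$, write $\varphi=h\circ N$ by Theorem \ref{thm:level}. Let $\theta\in C_c^\infty(0,\infty)$. Apply (\ref{eq:osband}) to $\sigma_i(x)=\theta(N(x))x_i$, take the $i$-th coordinate, and sum over $i$. As $\langle\nabla N(x),x\rangle=N(x)$ almost everywhere, we get
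\begin{equation}\label{eq:trace}
\int\psi\,[m\theta(N)+N\theta'(N)]=\int\varphi\,[\theta(N)\tr A+N\theta'(N)\,\omega],
\end{equation}
where $\omega(x)=\langle x,A\nabla N(x)\rangle/N(x)$.

The function $\omega$ is bounded and constant along rays. So, in an integral against a function of $N$, it may be replaced by its average $\alpha$ over $\{N\le1\}$. Both brackets in (\ref{eq:trace}) are combinations of partial derivatives of the $\sigma_i$, so both have integral zero. With $\theta\ge0$ nonzero, this gives $\tr A=m\alpha$. In polar coordinates, (\ref{eq:trace}) now reads
$$\int_0^\infty\big(h(\lambda r)-\alpha h(r)\big)\,\big(r^m\theta(r)\big)'\,dr=0$$
for all $\theta$. So $h(\lambda r)-\alpha h(r)$ is constant, and it vanishes at $0$. This proves the claim.

Thus $\varphi(\lambda x)=\alpha(\lambda)\varphi(x)$, where $\alpha$ is continuous, multiplicative and strictly increasing on $(0,1]$. Hence $\alpha(\lambda)=\lambda^p$ with $p>0$, and $\varphi$ is positively homogeneous of degree $p$. For $m\ge2$, the function $\varphi^{1/p}$ is a multiple of $N$. For $m=1$, it is linear and positive on each open half-line, so it is a gauge.
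\end{proof}

\section{Problems with concave powers beyond the line}\label{sec:concave}

It remains to explain why Theorem \ref{thm:line} is confined to the line. We use a cluster with two tied centers. Seen from a point far away in a suitable direction, one of them is closer than the origin and the other is not. For $p<1$ the advantage of the closer one fades with distance, so moving the point inwards makes it worth switching clusters.

\begin{theorem}\label{thm:concave}
If $m\ge2$, $N$ is a gauge and $0<p<1$, then $\varphi=N^p$ violates Property \ref{ax:weak} for every $k\ge2$ and every centering rule.
\end{theorem}
\begin{proof}
Fix $u\ne0$ and consider $(\varphi(u)-\varphi(u-y))/\varphi(-y)$ for $y\ne0$. This quotient is positive at $y=u$ and negative for large $y$. It tends to $0$ as $y\to0$, because the numerator is $O(\|y\|)$ and $p<1$. So it attains a maximum $w>0$ at some $y^*\ne0$. Then both $0$ and $y^*$ are centers of $w\delta_0+\delta_u$.

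The Lipschitz function $N$ is not constant in direction $y^*$. So it is differentiable at some $e$, with $N(e)=1$, where the functional $\xi=\langle\nabla N(e),\cdot\rangle$ has $\xi(y^*)\neq0$. Note that $\xi\le N$ and $\xi(e)=1$. Translate $w\delta_0+\delta_u$ to a cluster $Z$ with two centers $b,c$ such that
$$\xi(b)<0<\xi(c).$$
Since $m\ge2$, we can move $Z$ arbitrarily far along $\ker\xi$ without changing these inequalities. Move it so far that $\{\delta_0,Z\}$ is strict and $\varphi(b)>\varphi(b-y)$ for all $y\in M(Z)$.

As $r\to\infty$, we have $N(re-c)=r-\xi(c)+o(1)$. So we can fix $r$, and then $\eta>0$, such that the function $D$ of Theorem \ref{thm:light} satisfies
$$D(re)\le\varphi(re-c)+\eta\varphi(b-c)<r^p=\varphi(re).$$

Now let $R>r$ be large and let $y\in M(Z)$. If $\xi(y)<0$, then $N(Re-y)\ge R-\xi(y)>R$. If $\xi(y)\ge0$, then $\eta\varphi(b-y)$ is bounded below by a positive constant, while $\varphi(Re-y)=R^p+O(R^{p-1})$ uniformly in $y$. As $M(Z)$ is compact, $D(Re)>\varphi(Re)$ for large $R$. Under Property \ref{ax:weak}, this contradicts Theorem \ref{thm:light} with $x=Re$ and $\lambda=r/R$.
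\end{proof}

Hence we arrive at the main result.

\begin{theorem}\label{thm:main}
Let $L(x,c)=\varphi(x-c)$ be a loss on $\R^m$ and let $k\ge2$. The following are equivalent.
\begin{itemize}
\item[(a)] $L$ is centric-consistent.
\item[(b)] $L$ is weakly centric-consistent for $k$ and some centering rule.
\item[(c)] $\varphi$ is a gauge, or $\varphi$ is a positive definite quadratic form, or $m=1$ and $\varphi=N^p$ for a gauge $N$ and $0<p<1$.
\end{itemize}
\end{theorem}
\begin{proof}
Theorems \ref{thm:easy} and \ref{thm:line} show that (c) implies (a). Choosing $\rho(T)\in M(T)$ shows that (a) implies (b). Under (b), Theorem \ref{thm:power} gives $\varphi=N^p$. If $p=1$ we are done, and if $p<1$ then $m=1$ by Theorem \ref{thm:concave}. If $p>1$, every center is the gravity center by Theorem \ref{thm:flat}, and the proof of Theorem \ref{thm:bregman} shows that $\varphi$ is a positive definite quadratic form.
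\end{proof}

\section{Conclusions and future work}\label{sec:concl}

We have found the exact range of the centric consistency theorem of \cite{KK17} among translation-invariant losses. For $m\ge2$, the sum of $p$-th powers of Euclidean distances is centric-consistent only for $p=1$ and $p=2$. On the line the admissible exponents form the set $(0,1]\cup\{2\}$. The Huber, Cauchy, Welsch and Geman--McClure losses fail in every dimension. So does $\|x\|+\|x\|^2$, although both summands pass.

In its original form, with the gravity center, the axiom characterizes $k$-means. By Theorem \ref{thm:bregman}, a loss that satisfies it and is invariant under isometries is a multiple of the squared Euclidean distance.

Our results concern global optima and losses defined on all of $\R^m$. Condition (L1) excludes losses that are eventually constant, and the limiting arguments do not bound the size of the counterexamples. The main open case is that of a loss which is neither smooth nor translation-invariant. Theorem \ref{thm:easy} admits all projective losses, and the symmetric ones are the metrics of Hilbert's fourth problem. We do not know whether, for $m\ge2$, every centric-consistent loss is either projective or a Bregman divergence.

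\end{document}
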